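\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Constant-Factor Smooth Motion Planning\\ for Any Number of Separated Robots in Free Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teams of robots are commonly planned by minimizing a smoothness cost, such as acceleration or snap, while avoiding collisions at every instant. The known guarantee of global convergence for this problem rests on a search that is exponential in the number of robots. We study labelled, equal balls that move from rest to rest in obstacle-free $\R^n$, $n\ge2$. Their starts are pairwise at least $\sigma$ diameters apart, and so are their goals. For every fixed $\sigma>1$, dimension and derivative order, we give a deterministic polynomial-time algorithm whose plan is exactly collision-free and costs at most a constant times the global optimum. The constant depends neither on the number of robots nor on the distances they travel. The same plan is within a constant factor of optimal for total length and, after rescaling time, for makespan. A second algorithm lowers the factor for the smoothness cost to $1+O(\sigma^{-c})$, $c>0$, again for every team size. For large $\sigma$ it also steers any rest-to-rest proposal to a collision-free plan that costs hardly more and is close to it in mean square, relative to the proposal's cost.
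\end{abstract}

\section{Introduction}
\label{sec:intro}

Moving many robots smoothly to assigned goals is a basic task for aerial swarms and ground fleets. Its usual formulation minimizes the integral of a squared derivative of the trajectories \citep{mellinger2011} and keeps every pair of robots apart. Without the pair constraints the solution is explicit. With them, one would like to know how much more the best motion can cost, and whether a motion of nearly that cost can be found efficiently for a large team.

Existing methods answer parts of this question. Local optimization scales to a million robots but does not bound the distance to the global optimum \citep{kamm2026million}. Semidefinite relaxations certify optimality when they are tight \citep{graesdal2026}. \citet{amiri2026} prove global convergence in continuous time, for planning and for steering a learned proposal. Their proof starts from the best point of a grid whose size is exponential in the number of robots; as they note, it does not cover the heuristic starts with which they plan $200$ robots. Constant-factor algorithms for many labelled discs are known for makespan \citep{demaine2019} and for total length \citep{agarwal2023}. Neither objective charges for acceleration.

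Our setting is $m$ balls of diameter $1$ in $\R^n$, without obstacles. Robot $a$ travels from $x_a$ to $y_a$, and we write $X=(x_a)$, $Y=(y_a)$. We consider
\begin{equation}
\tag{$\mathrm P_\infty$}\label{eq:P}
\begin{alignedat}{3}
\min_{\gamma\in H^k}\quad & E(\gamma):=\sum_{a=1}^m\int_0^1|\gamma_a^{(k)}(t)|^2\,dt &&&\qquad&\text{smoothness}\\
\text{subject to}\quad & |\gamma_a(t)-\gamma_b(t)|\ge1, &\quad& t\in[0,1],\ a\ne b, &&\text{collision}\\
& \gamma(0)=X,\quad \gamma(1)=Y, &&&&\text{boundary}\\
& \gamma^{(i)}(0)=\gamma^{(i)}(1)=0, && 1\le i<k. &&\text{rest}
\end{alignedat}
\end{equation}
Here $H^k$ is the Sobolev space of curves with $k$ square-integrable derivatives; $k=2$ is minimum acceleration and $k=4$ minimum snap. We call a feasible $\gamma$ a \emph{plan}. This is the obstacle-free, rest-to-rest case of the multi-robot program of \citet{amiri2026}. To our knowledge, no polynomial-time algorithm was known to approximate it within a factor independent of $m$.

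Two difficulties stand in the way. Taking turns is expensive, because running a motion $T$ times faster multiplies its cost by $T^{2k-1}$. Moreover, trips of many different lengths may share one region and contribute equally to the cost, so even one turn per length scale loses an unbounded factor. Our contributions are as follows.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item We prove that \emph{collision avoidance has a bounded price}. If the starts, and the goals, are pairwise at least $\sigma>1$ apart, a plan computed in polynomial time costs at most $C(n,k,\sigma)$ times the optimum without collision constraints (Theorem~\ref{thm:const}).
\item We show that \emph{one plan serves many objectives}. At every instant and in every $\ell^p$ norm over the team, its first $k$ derivatives are bounded by a constant times the displacement. This covers total length, and makespan under limits on those derivatives (Corollary~\ref{cor:all}).
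\item We prove \emph{near-global optimality for dilute teams}. A second algorithm has factor $1+O(\sigma^{-c})$, uniformly in $m$. For large $\sigma$ it steers any rest-to-rest proposal to feasibility, with a small mean-square deviation relative to the proposal's cost (Theorem~\ref{thm:dilute}).
\end{enumerate}

\section{Graded routes and convoys}
\label{sec:setup}

A configuration $U=(u_a)$ is \emph{$\sigma$-separated} if $|u_a-u_b|\ge\sigma$ for $a\ne b$. We write $\|U\|_p=(\sum_a|u_a|^p)^{1/p}$, with the maximum for $p=\infty$. Let $h$ be the increasing polynomial with $h(0)=0$, $h(1)=1$ and $h'$ proportional to $(t(1-t))^{k-1}$. Without collision constraints the optimum is $X+h(t)(Y-X)$ (Lemma~\ref{lem:rest}), of cost
\begin{equation}
E_0=c_k\|Y-X\|_2^2,\qquad c_k=\int_0^1 (h^{(k)})^2\,dt .
\end{equation}
Hence the optimal value $E^\star$ of \eqref{eq:P} is at least $E_0$.

A \emph{move} from $U$ to $U'$ is the segment between them. It is \emph{legal} if all its configurations are $1$-separated. A \emph{graded route} is a finite sequence of consecutive legal moves from $X$ to $Y$, each with a \emph{rank} $u\in\{0,1,\dots\}$, such that
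\begin{equation}
\label{eq:graded}
\begin{gathered}
\text{at most $C(u+1)^2$ moves have rank $u$, and each of them satisfies}\\
\|U'-U\|_p\le C\,2^{-u}\|Y-X\|_p\qquad\text{for all }p\in[1,\infty].
\end{gathered}
\end{equation}
Moves of high rank are short and can be run quickly. A graded route therefore fits into unit time with bounded derivatives, however many moves it has (Lemma~\ref{lem:timing}).

\paragraph{Algorithm 1 (routing).}
\begin{enumerate}[nosep]
\item Squeeze the team slightly, only where needed, to open a lattice of lanes.
\item Assign each trip to a dyadic cube of comparable size, and classify the cubes by the density of their trips.
\item Give each density class its own lanes. Route all classes together, outermost cubes first, by repeated halving.
\item Undo the squeeze, and run each move with the profile $h$ for a time set by its rank.
\end{enumerate}

\medskip
Algorithm 1 stops and turns, which costs a constant factor. To approach the factor $1$, most of the cost must be spent following a reference $\rho$, which may be the unconstrained optimum or a learned proposal. A dilute team has room for this: robots with similar references can be packed into a small rigid \emph{convoy}.

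\paragraph{Algorithm 2 (convoys).}
\begin{enumerate}[nosep]
\item Group robots with similar references into convoys.
\item Ground each convoy that lies near a much longer one of the same aspect ratio.
\item Translate the other convoys slightly, and ground those that still collide.
\item Park the robots that stand in the way of a convoy.
\item Use Algorithm 1 for a short time to form the convoys, fly them, and use it again to reach the goals.
\end{enumerate}

\medskip
Appendix~\ref{app:proofs} specifies every step.

\section{Theory}
\label{sec:theory}

We state two theorems and a corollary, and prove them in Appendix~\ref{app:proofs}.

\begin{assumption}[problem data]
\label{ass:data}
The dimension $n\ge2$ and the order $k\ge1$ are fixed, and $X$ and $Y$ are each $\sigma$-separated for a fixed $\sigma>1$.
\end{assumption}

Nothing is assumed about the position of the goals relative to the starts. Polynomial time means deterministic time polynomial in $m$ and in the bit length of rational data. The plans exist for real data as well.

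\begin{theorem}[constant factor for any team size]
\label{thm:const}
Under Assumption~\ref{ass:data} there is $C=C(n,k,\sigma)$ such that Algorithm 1 returns, in polynomial time, a plan $\gamma$ with at most $C\log^3(2+\|Y-X\|_\infty)$ polynomial pieces of degree at most $2k-1$ and the following properties.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}},nosep]
\item $\|\gamma^{(i)}(t)\|_p\le C\|Y-X\|_p$ for all $1\le i\le k$, all $p\in[1,\infty]$ and all $t$ (one-sidedly at the knots).
\item $E_0\le E^\star\le E(\gamma)\le CE_0$.
\item The path of each robot $a$ has length at most $C(1+|y_a-x_a|)$.
\end{enumerate}
\end{theorem}

The condition $\sigma>1$ cannot be relaxed to $\sigma=1$. For touching discs in the plane, \citet{demaine2019} show that the makespan at unit speed can be $\Omega(m^{1/4})$ times the largest displacement, which contradicts (i) for $i=1$, $p=\infty$.

The proof has three steps. First, the trips inside one cube are routed by moves whose lengths halve. Second, among nested cubes of equal density the outermost ones carry most of the cost, so inner generations can be run later and faster, while different densities use disjoint lanes at the same time. Third, any positive gap between the balls suffices to open these lanes, at a cost that is charged to the trips using them.

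\begin{theorem}[near-optimal planning and steering for dilute teams]
\label{thm:dilute}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}},nosep]
\item There are $C,c>0$, depending only on $n$ and $k$, such that for $\sigma\ge2$ a plan with $E(\gamma)\le(1+C\sigma^{-c})E_0$ can be computed in polynomial time.
\item For every $\varepsilon>0$ there is $\sigma_0=\sigma_0(n,k,\varepsilon)$ with the following property. If $\sigma\ge\sigma_0$ and $\rho\in H^k$ meets the boundary and rest conditions of \eqref{eq:P}, with any number of collisions, then some plan $\gamma$ has
\[
E(\gamma)\le(1+\varepsilon)E(\rho),\qquad \sum_a\max_t|\gamma_a(t)-\rho_a(t)|^2\le\varepsilon E(\rho).
\]
Algorithm 2 computes it in polynomial time when $\rho$ is a rational spline.
\end{enumerate}
\end{theorem}

Only the exponent in (i) can be improved, and not beyond $c=2$. If two robots at distance $\sigma$ exchange places, their relative position must reach a transverse offset of $1$. By Lemma~\ref{lem:rest}(a) this adds at least $1/2$ to $E_0=2c_k\sigma^2$. Part (ii) bounds the deviation of the team as a whole; it does not confine each robot to a prescribed tube.

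\begin{corollary}
\label{cor:all}
\textup{\textbf{(i)}} Under Assumption~\ref{ass:data}, the plan of Theorem~\ref{thm:const} has total length within a constant factor of the minimum. For any limits $|\gamma_a^{(i)}|\le b_i$, $1\le i\le k$, a time rescaling of it meets the limits and has duration within a constant factor of the fastest rest-to-rest motion.
\textup{\textbf{(ii)}} If $X$ and $Y$ are only $1$-separated, then for each fixed $\mu\in(0,1)$ one can compute in polynomial time curves that meet the boundary and rest conditions, violate no separation by more than $\mu$, and cost at most $C(n,k,\mu)E^\star$.
\end{corollary}

\section{Conclusion}

For equal robots moving from rest to rest in free space, with any fixed gap at the endpoints, the smoothest collision-free motion costs a bounded multiple of the unconstrained one. A motion within that bound can be found in polynomial time. The multiple tends to $1$ as the separation grows, whatever the size of the team. Our constants are large, and we make no claim about practical performance. Obstacles, nonzero boundary velocities and hard steering tubes, which the exponential search of \citet{amiri2026} allows, are not treated. Whether the factor $1+\varepsilon$ over $E^\star$ is attainable in polynomial time for every $\sigma>1$ is not settled here.

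\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Addendum to Section~\ref{sec:intro}: related work}

\noindent\textbf{Smooth multi-robot trajectories.}
For two robots the rest-to-rest minimum-acceleration problem has been characterized completely \citep{kamm2026two}. When goals may be reassigned, an optimal assignment makes straight lines collision-free under a separation condition \citep{turpin2014}. With fixed labels the straight lines can collide at any separation.

\medskip\noindent\textbf{Makespan and total length.}
The closest algorithmic result is the constant stretch of \citet{demaine2019} for separated planar discs; \citet{chinta2018} study denser arrangements. Constant stretch is the case $i=1$, $p=\infty$ of Theorem~\ref{thm:const}(i). It involves a single length scale, since every robot may travel as far as the longest trip. For total length, \citet{agarwal2023} obtain a constant factor when each endpoint has a free revolving area, and \citet{farhana2026} a factor $O(m)$ under different separation conditions. Both allow obstacles. Total length does not penalize moving one robot at a time, which for $m$ equal trips multiplies our cost by $m^{2k-1}$.

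\medskip\noindent\textbf{Incompressible fluids.}
Theorem~\ref{thm:const}(i) with $i=1$ is a hard-sphere analogue of the inequality of \citet{shnirelman1994}, which \citet{schiffer2024} prove with the sharp exponent in dimension at least three. They send fluid through arbitrarily thin pipes and bound only the velocity. Balls do not fit through such pipes, and we also bound higher derivatives. Bundling particles with similar trajectories, as our convoys do, is in the spirit of Shnirelman's approximation of generalized flows.

\medskip\noindent\textbf{Borrowed tools.}
Routing on a product by edge colouring is classical \citep{benes1965,alon1994}, as is sorting by order-preserving splits \citep{leighton1992}. From harmonic analysis we take the one-third shift of dyadic grids and the selection of maximal cubes of a given density. We use K\"onig's theorem: a bipartite multigraph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours, computable in polynomial time. The interpolation step in Lemma~\ref{lem:rest}(c) follows \citet[Lemma~12]{amiri2026}.

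\section{Addendum to Section~\ref{sec:theory}: proofs}
\label{app:proofs}

The letter $C$ denotes constants that may change from line to line. They depend on $n$, $k$ and $\sigma$ up to Appendix~\ref{app:thm1}, and only on $n$ and $k$ in Appendix~\ref{app:thm2}. They never depend on $m$ or $p$. We also write $E(f)$ for the cost of a single curve.

\subsection{Preliminaries}

\begin{lemma}[curves at rest]
\label{lem:rest}
Let $f\in H^k$ have vanishing derivatives of orders $1,\dots,k-1$ at $0$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The length of $f$, the norm $\|f'\|_{L^2}$, and $\max_t|f^{(i)}(t)|$ for $1\le i<k$ are at most $\sqrt{E(f)}$.
\item In any norm, $\|f(1)-f(0)\|\le\int_0^1\|f^{(i)}\|\,dt$ for $1\le i\le k$.
\item The piecewise Hermite interpolant $\tilde f$ of degree $2k-1$ at the nodes $j/N$ has $E(\tilde f)\le E(f)$ and $\max_t|f-\tilde f|^2\le E(f)/N$.
\end{enumerate}
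\end{lemma}

\begin{proof}
For $1\le i<k$ we have $\max_t\|f^{(i)}(t)\|\le\int_0^1\|f^{(i+1)}\|$. Iterating gives (b), and with Cauchy--Schwarz it gives (a). In (c), the error and its first $k-1$ derivatives vanish at the nodes. Integrating by parts $k$ times on each piece gives $E(f)=E(\tilde f)+E(f-\tilde f)$. By (a), $\|(f-\tilde f)'\|_{L^2}^2\le E(f)$; now integrate from the nearest node.
\end{proof}

With $N=1$, part (c) identifies the unconstrained optimum and gives $E_0\le E^\star$.

\begin{lemma}[timing]
\label{lem:timing}
A graded route gives a plan with one polynomial piece per move that satisfies Theorem~\ref{thm:const}(i) and (ii).
\end{lemma}

\begin{proof}
Let $S$ be the sum of $2^{-\lfloor u/k\rfloor}$ over all moves. By \eqref{eq:graded}, $S\le C$. Give a move of rank $u$ the duration $\tau=2^{-\lfloor u/k\rfloor}/S$, and run it as $U+h(t/\tau)(U'-U)$. The curve stays on legal moves, and its derivatives of orders $1,\dots,k-1$ vanish at the knots, so it is a plan. On this piece, for $1\le i\le k$,
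\[
\|\gamma^{(i)}\|_p\le C\tau^{-k}2^{-u}\|Y-X\|_p\le CS^k\|Y-X\|_p .
\]
The case $i=k$, $p=2$ gives (ii).
\end{proof}

\subsection{Routing on a layered lattice}

Here robots occupy distinct points of $\Z^n\times\{0,\dots,4\}$. We call the first component the \emph{site} and the second the \emph{layer}. The five layers are named \emph{start}, \emph{goal}, \emph{local}, \emph{express} and \emph{passing}. There are two kinds of move.
\begin{itemize}[nosep]
\item In a \emph{hop}, some robots of one layer go to one other layer, keeping their sites. Their destinations must be vacant. A hop counts as a displacement of $1$.
\item In a \emph{slide}, robots of one layer move parallel to one axis. On each line parallel to that axis, the order of all robots of that layer is preserved.
\end{itemize}

A \emph{job} consists of a grid $J=J_1\times\dots\times J_n\subset\Z^n$ and of robots at distinct sites of $J$ with distinct targets in $J$. Each $J_i$ is an arithmetic progression with $L$ terms and step $s$, where $L$ is a power of two. The \emph{side} of the job is $\ell=Ls$. Jobs are \emph{independent} if, on every axis-parallel line, the convex hulls of the points of their grids on that line are pairwise disjoint.

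\begin{lemma}[sorting]
\label{lem:sort}
Suppose the robots of one layer form independent jobs and the passing layer is empty. Then all these robots can be brought to their targets in that layer by hops and slides with indices $j\ge0$. At most $8n$ moves have index $j$, and in each of them a robot in a job of side $\ell$ is displaced by at most $\ell2^{-j}$.
\end{lemma}

\begin{proof}
We first split each job into $2n-1$ phases, along the axes $1,2,\dots,n,\dots,2,1$. A phase changes only that coordinate and ends at distinct sites of $J$. Form a bipartite multigraph with one edge per robot, joining the last $n-1$ coordinates of its site to those of its target. Degrees are at most $L$, so the edges have a proper colouring by elements of $J_1$. The first phase sets each robot's first coordinate to its colour. Robots of one colour have targets that differ in the last $n-1$ coordinates. We correct these coordinates by induction on the dimension, for all colours at once. The last phase corrects the first coordinate.

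All jobs run each phase together, in rounds $j=0,1,\dots$; a job takes part while $2^j<L$. Before round $j$, each line of its grid along the current axis is divided into $2^j$ equal intervals, and each robot lies in the interval containing its target for this phase. Robots whose target is in the upper half of their interval hop to the passing layer. One slide packs them, in their present order, onto the first sites of the upper half. A second slide packs the other robots onto the first sites of the lower half. There is room because the targets are distinct. Both slides preserve order, since the intervals are disjoint, also across jobs. The robots in the passing layer then hop back.

These four moves have index $j$ and displace a robot by at most $\ell2^{-j}$; this includes the hops, since $\ell2^{-j}>1$. When the intervals are single sites, the phase is complete.
\end{proof}

\begin{proposition}[all scales at once]
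\label{prop:lattice}
Let robots be in the start layer at distinct sites $x_a$, with distinct goal sites $y_a\ne x_a$. They can be brought to the goal layer at these sites by hops and slides that satisfy \eqref{eq:graded} and have ranks at most $C\log(2+\|Y-X\|_\infty)$. Robot $a$ travels at most $C|y_a-x_a|$, and the moves are computed in polynomial time.
\end{proposition}

\begin{proof}
\emph{Cubes.} For each $\alpha\in\{0,1/3\}^n$, the cubes
\[
2^i\big([0,1)^n+z+(-1)^i\alpha\big),\qquad i\in\Z,\ z\in\Z^n,
\]
form a dyadic system: any two are nested or disjoint. Let $\ell_a$ be the least power of two above $3|y_a-x_a|$. In each coordinate, the endpoints of the two partitions of side $\ell_a$ are at least $\ell_a/3$ apart. So for some $\alpha$, one cube $Q(a)$ of side $\ell_a$ contains both $x_a$ and $y_a$.

Divide the robots into $4^n$ batches according to $\alpha$ and $x_a\bmod2$. We route the batches one after another, while the others wait in the start or goal layer. Fix a batch. From now on a cube means one of its cubes $Q(a)$. Let $\ell_Q$ be the side of $Q$ and $m_Q$ the number of robots of the batch with $Q(a)=Q$. By parity, $1\le m_Q\le(\ell_Q/2)^n$.

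\emph{Classes and generations.} The \emph{class} of $Q$ is the largest $d\ge0$ with $m_Q\le(\ell_Q2^{-2d-1})^n$. Thus $\ell_Q\ge2^{2d+1}$ and
\begin{equation}
\label{eq:density}
4^{-n}\,2^{-(2d+1)n}\ell_Q^n<m_Q\le2^{-(2d+1)n}\ell_Q^n .
\end{equation}
The \emph{generation} of $Q$ is the number of cubes of its class that strictly contain it. Distinct cubes of equal class and generation are disjoint.

A cube $Q$ of generation $g$ lies in a cube $Q_0$ of its class and of generation $0$, with $\ell_Q\le2^{-g}\ell_{Q_0}$. By \eqref{eq:density} and disjointness, the numbers $m_Q$ of all such $Q$ in one $Q_0$ sum to at most $4^nm_{Q_0}$. Let $v^g$ be the vector with entries $\ell_a$ for the robots of generation $g$, and $0$ for the others. Summing over all $Q_0$ of all classes gives, for every $p\in[1,\infty]$,
\begin{equation}
\label{eq:decay}
\|v^g\|_p\le4^n2^{-g}\|v^0\|_p\le6\cdot4^n\,2^{-g}\|Y-X\|_p .
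\end{equation}

\emph{Lanes.} Let $\Lambda_d=2^d(2\Z+1)^n$. Because $n\ge2$, an axis-parallel line has a constant coordinate, so it meets at most one of the sets $\Lambda_d$. Divide each cube $Q$ of class $d$ into half-open subcubes of side $\ell_Q2^{-d}$. Each subcube contains $(\ell_Q2^{-2d-1})^n\ge m_Q$ points of $\Lambda_d$. Hence the robots of $Q$ can be given distinct \emph{entry} sites in $\Lambda_d$, each in the subcube of its start. Likewise they can be given distinct \emph{exit} sites in $\Lambda_d$, each in the subcube of its goal.

\emph{Schedule.} For $g=0,1,\dots$ in turn, move the robots of generation $g$ as follows.
\begin{enumerate}[label=(\arabic*),nosep]
\item For one class $d$ at a time, hop to the local layer, sort to the entry sites, and hop to the express layer. The jobs are the integer points of the subcubes. They are independent because the subcubes are disjoint.
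\item For all classes together, sort from the entry sites to the exit sites, with the jobs $Q\cap\Lambda_d$. They are independent: cubes of one class are disjoint, and different classes share no line.
\item For one class at a time, hop to the local layer, sort within the subcubes to the goal sites, and hop to the goal layer.
\end{enumerate}

In (1) and (3), give a move of index $j$ the rank $g+d+j$, with $j=0$ for the first and last hop. Its displacements are at most $2^{-d-j}v^g$, entry by entry. In (2), give a move of index $j$ the rank $g+j$; its displacements are at most $2^{-j}v^g$. At most $(u+1)^2$ triples $(g,d,j)$ have sum $u$, so \eqref{eq:decay} gives \eqref{eq:graded}.

We omit moves in which no robot moves. In the others, $2^g,2^d,2^j\le\max_a\ell_a$, which bounds the ranks. Robot $a$ takes part in three sorts and so travels at most $C\ell_a$. Only occupied sites need to be stored, and each edge colouring uses at most $m$ colours, so the running time is polynomial.
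\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}
\label{app:thm1}

Choose an integer $w\ge16$ such that $\mu=2/w$ satisfies $1+8\mu\le\sigma$, and put
\[
b=(nw)^n,\qquad W=b+200,\qquad q=W+2,\qquad R=qw .
\]
The \emph{cells} are the cubes $Rz+[0,R)^n$, $z\in\Z^n$. \emph{Local coordinates} are coordinates modulo $R$. Each cell consists of $q^n$ half-open \emph{blocks} of side $w$. A block holds at most $b$ robots, since a cube of side $1/n$ holds at most one.

Each cell has five \emph{ports} and $b$ \emph{depot points}, with local coordinates
\[
o_c=(2+10c,\,2+10c^2,\,2,\dots,2)\quad(0\le c\le4),\qquad (2+i,2,\dots,2)\quad(0\le i<b).
\]
We identify site $z$ in layer $c$ with the point $Rz+o_c$.

\begin{lemma}[ports]
\label{lem:ports}
Hops and slides keep the robots of the lattice at least $1$ apart.
\end{lemma}

\begin{proof}
In a hop, robots at different sites stay at least $R-160$ apart. At one site at most one robot moves, say from $o_c$ to $o_{c'}$. The line through these ports has distance $10|c''-c||c''-c'|/\sqrt{1+(c+c')^2}>1$ from any third port $o_{c''}$. In a slide, robots on different lines or in different layers differ by at least $10$ in a coordinate that does not change. Robots on one line in one layer keep their order, and so stay at least $R$ apart.
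\end{proof}

Define $f(x)=W+(1-\mu)x+\lfloor x/w\rfloor$ on $[0,R)$ and extend it by $f(x+R)=f(x)+R$. Since $\mu R=2q$, it maps $[0,R)$ into $[W,R-3]$. It has slope $1-\mu$ and jumps upwards by at least $1$ at every multiple of $w$. Let $F$ apply $f$ to each coordinate. Then $F$ maps each cell into itself, to local coordinates in $[W,R-3]$. The images of different blocks are at least $1$ apart.

\begin{lemma}[squeezing]
\label{lem:squeeze}
Let $A$ be a nonempty finite union of cells. Put
\[
\chi(x)=\max\Big\{0,\,1-\frac{\mu}{nR}\dist_\infty(x,A)\Big\},\qquad \Phi(x)=x+\chi(x)\big(F(x)-x\big).
\]
If $U$ is $(1+6\mu)$-separated, the move from $U$ to $\Phi(U)$ is legal and keeps each robot in its cell. The number of robots it displaces is at most $C$ times the number of cells of $A$.
\end{lemma}

\begin{proof}
At stage $t\in[0,1]$ of the move, the robots that began at $x$ and $y$ differ by
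\[
\big[(1-s)(x-y)+s(F(x)-F(y))\big]+t\big(\chi(x)-\chi(y)\big)\big(F(y)-y\big),\qquad s=t\chi(x).
\]
Comparing coordinates, the bracket has norm at least $(1-\mu)|x-y|$. The last term has norm at most $\mu|x-y|$, because $|F(y)-y|\le\sqrt nR$. Finally $(1-2\mu)(1+6\mu)\ge1$. The other claims hold because cells are convex and $\chi$ vanishes beyond a constant distance from $A$.
\end{proof}

\begin{lemma}[relocation]
\label{lem:reloc}
Suppose that, in a $1$-separated configuration, all robots of a cell have local coordinates in $[2,R-2]$. One of them can be taken from its position $u$ to any point $u'$ of this inner cube that is at least $1$ from the others, by seven legal moves. The others end where they began. This can be done in many cells simultaneously.
\end{lemma}

\begin{proof}
Let $\mathbf e_1$ be the first coordinate vector. Translate each other robot of the cell by $\mathbf e_1$ if its first coordinate is at least $u_1$, and by $-\mathbf e_1$ otherwise. No distance within the cell decreases. The line through $u$ parallel to the second axis is now clear. Move the robot along it until its second local coordinate is $1$, and undo the translation.

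The hyperplane where that coordinate is $1$ is clear. Move the robot within it to the projection of $u'$. Then perform in reverse the three moves that would extract it from $u'$. All local coordinates stay in $[1,R-1]$, so robots of other cells are at least $1$ away.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
By Lemma~\ref{lem:timing}, parts (i) and (ii) follow once we have a graded route.

\emph{Short trips.} In one move of rank $0$, send every robot with $|y_a-x_a|\le\mu$ to its goal. Distances stay at least $1+6\mu$. Call the new configuration $X$ again; this does not increase $\|Y-X\|_p$. Each robot is now either \emph{idle}, with $x_a=y_a$, or a \emph{mover}, with $|y_a-x_a|>\mu$. We may assume that there is a mover. For $T=\sum_a|y_a-x_a|$ we have $T^{1/p}\le\|Y-X\|_p/\mu$, with $T^{1/\infty}=1$. Therefore
\begin{equation}
\label{eq:cheap}
\text{a move that displaces at most $CT$ robots, each by at most $C$, may be given rank $0$.}
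\end{equation}
Call a cell \emph{busy} if it contains the start or the goal of a mover. There are at most $CT$ busy cells. The same robots lie in busy cells in $X$ and in $Y$. We first describe how to take them from $F(X)$ to $F(Y)$, ignoring all other robots.

\emph{Common slots.} For each block $B$ of a busy cell, let $Z_B$ be whichever of the point sets $F(X\cap B)$ and $F(Y\cap B)$ has more points. Their union $Z$, the set of \emph{slots}, is $1$-separated.

For each block in turn, relocate its robots one by one to the depot, and then one by one to distinct points of $Z_B$. All busy cells do this together. After a constant number of moves we reach a placement $X'$ on slots, with each robot in its original cell. The same procedure takes $F(Y)$ to a placement $Y'$ on slots, and we will run it backwards at the end. It remains to connect $X'$ to $Y'$.

\emph{Exchange between cells.} Put a fictitious token on each slot left empty by $X'$, and assign these tokens bijectively to the slots left empty by $Y'$. Regard the robots as tokens too. Form a bipartite multigraph on two copies of the busy cells, with one edge per token from its initial to its final cell. Each cell has the same degree on both sides, namely its number of slots. Add dummy edges from cells to themselves to make the graph $bq^n$-regular. By K\"onig's theorem it splits into $bq^n$ perfect matchings.

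Treat the matchings one after another. In a matching, each cell either does nothing, or sends one token to another cell and receives one. Relocate the real outgoing robots to the ports of the start layer. Route them by Proposition~\ref{prop:lattice}, which is legal by Lemma~\ref{lem:ports}. Then relocate each arriving robot to the slot vacated by the outgoing token of its new cell. Fictitious tokens are reassigned in the same way, without any motion.

A robot that hops or slides always has a local coordinate in $[2,162]$, since $n\ge2$. Robots on slots have all local coordinates in $[W,R-3]$, so the two kinds stay at least $1$ apart. Every routed robot is a mover, so its lattice displacement is at most $C|y_a-x_a|$. The lattice moves therefore satisfy \eqref{eq:graded} for our instance.

After the last matching every robot is on a slot of its final cell. A constant number of relocations, with one depot point as temporary storage, puts each on its own slot of $Y'$.

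\emph{The other robots.} Let $A$ be the union of the busy cells and of all cells visited by these lattice routes. By the travel bound of Proposition~\ref{prop:lattice}, it has at most $CT$ cells. Begin with the move from $X$ to $\Phi(X)$, then perform the steps above, and end with the move from $\Phi(Y)$ to $Y$. This is consistent: $\Phi=F$ on $A$, and the robots outside busy cells are idle.

Those robots obstruct nothing. In a cell of $A$ they have local coordinates in $[W,R-3]$, like the slots. Outside $A$ they are at least $2$ from every hop and slide. Relocations do not affect other cells.

Apart from a constant number of lattice routes, we have used a constant number of moves. These have rank $0$ by \eqref{eq:cheap} and Lemma~\ref{lem:squeeze}. So the route is graded, and each robot travels at most $C(1+|y_a-x_a|)$, which is (iii). Summing $C(u+1)^2$ over the possible ranks bounds the number of pieces. The set $A$ is a union of polynomially many boxes, so $\Phi$ can be evaluated exactly in polynomial time.
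\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
(i) By Theorem~\ref{thm:const}(i) the total length is at most $C\|Y-X\|_1$. Let $\Delta=\|Y-X\|_\infty$. By Lemma~\ref{lem:rest}(b), a rest-to-rest motion within the limits lasts at least $T_0=\max_i(\Delta/b_i)^{1/i}$. By Theorem~\ref{thm:const}(i) with $p=\infty$, our plan meets the limits when it is run for the time $CT_0$. (ii) Scale the instance by $1/(1-\mu)$, apply the theorem, and scale back.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dilute}}
\label{app:thm2}

From here on, constants depend only on $n$ and $k$. Let $\mathcal S_N$ be the space of $C^{k-1}$ curves in $\R^n$ with $N$ equal polynomial pieces of degree at most $2k-1$ that meet the rest conditions. On it we use the norm $\|f\|_*^2=|f(0)|^2+E(f)$. By Lemma~\ref{lem:rest}(a), $|f(t)|\le\sqrt2\,\|f\|_*$.

\begin{lemma}[grid points near a curve]
\label{lem:grid}
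Place a grid of $P^n$ points with spacing $L/P$ in a cube of side $L$. The fraction of these points within distance $r$ of a curve of length at most $\lambda$ is at most
\[
C\Big(\frac{(\lambda+r)r^{n-1}}{L^n}+\frac{\lambda+L}{LP}\Big).
\]
\end{lemma}

\begin{proof}
Let $u=\max\{r,L/P\}$. The points in question are covered by at most $\lambda/u+1$ balls of radius $2u$. Each ball holds a fraction at most $C(u/L)^n$ of the grid. The two possible values of $u$ give the two terms, using $n\ge2$.
\end{proof}

The next proposition removes all collisions by a small change of the references, if their endpoints may move. Theorem~\ref{thm:const} will then repair the endpoints.

\begin{proposition}[convoys]
\label{prop:convoy}
There are constants $C_0,C$ with the following property. Let $\eta\le1/2$ be a power of two, $N\ge1$, and $M=(3N^k/\eta)^{n(kN+1)}$. Let $\sigma\ge M^{C_0}$ be a power of four, and let $\rho_a\in\mathcal S_N$ have $\sigma$-separated starts $x_a$. Then there are $\varphi_a\in\mathcal S_N$ such that $\varphi(t)$ is $2$-separated for all $t$ and
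\[
\sum_a\|\varphi_a-\rho_a\|_*^2\le C\eta^2E(\rho).
\]
For fixed $\eta,N,\sigma$ and rational data, they are computed in polynomial time.
\end{proposition}

\begin{proof}
Put $e_a=E(\rho_a)$, $\beta=1/(2n+2)$, $\delta=\sigma^{-\beta/2}$ and $P=m\sigma$. Note that $M\ge\max\{2,N,\eta^{-n}\}$ and $m/P\le\delta$. We take $C_0$ so large that each quantity $CM^3\delta$ below is at most $1/M\le\eta^2$.

\medskip\emph{Step 1: groups.}
Call robot $a$ \emph{slow} if $e_a\le\sigma$, and \emph{fast} otherwise. The \emph{scale} of a fast robot is the power of two $D$ with $D^2/4<e_a\le D^2$; thus $D>\sqrt\sigma$. By Lemma~\ref{lem:rest}(a), the derivatives of $\rho_a-x_a$ of orders $0,\dots,k-1$ at the nodes are bounded by $D$. Round their coordinates down to multiples of $\eta N^{-k}D$, and those of $x_a$ down to multiples of $\eta D$. A \emph{group} consists of all fast robots with the same scale and the same rounded data.

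On a piece of length $1/N$, the $k$th derivative of a Hermite polynomial is at most $CN^k$ times its largest datum. So two members of a group satisfy $\|\rho_a-\rho_b\|_*\le C\eta D$. In each group $G$ choose a leader, with start $x_G$ and reference $\rho_G$. Let $D_G$ be the scale of $G$, and let $B_G$ be the ball of radius $12nD_G$ about $x_G$. Counting the rounded data gives, for $s\ge D$,
\begin{equation}
\label{eq:count}
\text{a ball of radius $s$ contains at most $CM(s/D)^n$ points $x_G$ with $D_G=D$.}
\end{equation}

Let $m_G$ be the size of $G$, and let $r_G$ be the least power of two with $r_G^n\ge m_G$. Define the \emph{thinness} $\theta_G=r_G/D_G$ and the \emph{weight} $\omega_G=m_GD_G^2$. Separation gives $m_G\le C(D_G/\sigma+1)^n$, hence $\theta_G\le C\sigma^{-1/2}$. Therefore
\begin{equation}
\label{eq:thin}
\theta_G\le\theta_G^\beta\le C\delta\le\eta,\qquad
2^{-n}\theta_G^nD_G^{n+2}\le\omega_G\le\theta_G^nD_G^{n+2},\qquad
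\sum_{a\in G}e_a\le\omega_G\le4\sum_{a\in G}e_a .
\end{equation}

\emph{Step 2: thinning.}
\emph{Ground} a group $G$ if some group $G'$ has $\theta_{G'}=\theta_G$, $D_{G'}\ge MD_G$ and $B_{G'}\cap B_G\ne\emptyset$. By \eqref{eq:count} and \eqref{eq:thin}, the groups grounded because of one $G'$ have total weight at most
\[
\sum_{D\le D_{G'}/M}CM\,(D_{G'}/D)^n\,\theta_{G'}^nD^{n+2}\le C\omega_{G'}/M ,
\]
where $D$ runs over powers of two. So the grounded weight is at most $C\eta^2E(\rho)$.

Call the other groups \emph{survivors}. Survivors of one thinness whose balls contain a given point have scales within a factor $M$ of each other. By \eqref{eq:count} there are at most $CM\log M$ of them. The thinnesses are powers of two, so summing over them gives
\begin{equation}
\label{eq:sparse}
\sum_{\text{survivors }G:\ x\in B_G}\theta_G^\beta\le CM^2\delta\qquad\text{for every }x\in\R^n .
\end{equation}

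\emph{Step 3: tracks.}
Each survivor will have a \emph{track} $c_G=\rho_G+z_G$, of length at most $D_G$. The offset $z_G$ comes from the grid of $P^n$ points in $[0,\eta D_G)^n$. Two survivors \emph{clash} if $|c_G(t)-c_{G'}(t)|\le4n(r_G+r_{G'})$ for some $t$. Process the survivors by nondecreasing scale. Choose $z_{G'}$ to minimize the total weight of the earlier survivors with which $G'$ clashes.

Let $G$ precede $G'$, with any fixed $z_G$. A clash requires $x_G\in B_{G'}$, because $2(1+\sqrt n)+8n\le12n$. It also requires $z_{G'}$ to lie within $4n(r_G+r_{G'})$ of the curve $c_G-\rho_{G'}$, whose length is at most $2D_{G'}$. By Lemma~\ref{lem:grid}, the fraction of such offsets is at most
\[
C\eta^{-n}\big(\theta_{G'}+r_G/D_{G'}+1/P\big).
\]
For fixed $G$, sum this over the later $G'$ with $x_G\in B_{G'}$. Inside the bracket, the first terms add up to at most $CM^2\delta$ by \eqref{eq:sparse}. The second add up to at most $CM\theta_G$ by \eqref{eq:count}, and the third to at most $m/P$. The whole sum is therefore at most $CM^3\delta$.

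Each chosen offset does at least as well as the average offset. Hence the survivors that clash with a later one have total weight at most $CM^3\delta E(\rho)\le\eta^2E(\rho)$. Ground them too.

The remaining groups \emph{fly}. Give the members of a flying group distinct points $\xi_a\in\{0,2,\dots,2r_G-2\}^n$, and set $\varphi_a=c_G+\xi_a$. No two flying groups clash and $|\xi_a|\le2\sqrt n\,r_G$, so flying robots are always at least $2$ apart. By \eqref{eq:thin}, $\|\varphi_a-\rho_a\|_*\le C\eta D_G$. Flying robots thus contribute at most $C\eta^2E(\rho)$ to the error.

\medskip\emph{Step 4: parking.}
A robot that does not fly has a \emph{default} motion: $\rho_a$ if it is slow, and the constant $x_a$ if it is grounded. Default motions stay within $\sqrt\sigma$ of their starts, so they are at least $2$ apart from one another.

For a flying group, let $H_G$ be the least power of two that is at least $D_G\theta_G^{1-\beta}$. Then
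\begin{equation}
\label{eq:halo}
r_G\le H_G\le D_G,\qquad \frac1{H_G}\le\frac{r_G}{H_G}\le\theta_G^\beta,\qquad
D_GH_G^{n+1}\le CD_G^{n+2}\theta_G^{n+1/2}\le C\delta\,\omega_G .
\end{equation}
Say that $G$ \emph{threatens} a non-flying robot $a$ if its track passes within $8n(H_G+\sqrt\sigma)$ of $x_a$. A robot that is not threatened follows its default motion, which is at least $2$ from every flying robot.

For a threatened robot, let $L_a$ be the largest $H_G$ among the groups that threaten it. Process these robots by nondecreasing $L_a$. \emph{Park} robot $a$, for the whole time interval, at a point of the grid of $P^n$ points in $x_a+[0,L_a)^n$. We require this point to be farther than
\begin{itemize}[nosep]
\item $4nr_G$ from the track of every flying group $G$,
\item $2$ from every robot parked earlier, and
\item $\sqrt\sigma+2$ from the start of every other robot.
\end{itemize}
These conditions make $\varphi(t)$ $2$-separated for all $t$. To see that such a point exists, write $L=L_a$ and bound the excluded fraction of the grid by Lemma~\ref{lem:grid}.

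\begin{enumerate}[label=(\alph*)]
\item \emph{Groups with $H_G>L$.} They do not threaten $a$, so their tracks are farther than $7nH_G$ from the cube. They exclude nothing.

\item \emph{Groups with $H_G\le L<D_G$.} If $G$ excludes a point, then $x_a\in B_G$. Only the part of its track in the concentric cube of side $(1+8n)L$ matters. The track splits into at most $CN$ arcs on which every coordinate is monotone. Each meets that cube in at most one subarc, of length at most $CL$. So $G$ excludes a fraction at most $CN(r_G/L+1/P)\le CN(\theta_G^\beta+1/P)$. By \eqref{eq:sparse} the total is at most $CM^3\delta$.

\item \emph{Groups with $D_G\le L$.} If $G$ excludes a point, then $B_G$ lies in the ball of radius $CL$ about $x_a$. It excludes a fraction at most $C(\theta_G\operatorname{vol}(B_G)/L^n+1/P)$. Integrating \eqref{eq:sparse} over that ball bounds the total by $CM^2\delta$.

\item \emph{Robots parked earlier.} Such a robot $b$ has $L_b\le L$. If it excludes a point, it starts within $CL$ of $x_a$, so there are at most $C(L/\sigma+1)^n$ of them. Each excludes a fraction at most $C(L^{-n}+1/P)$. The total is at most $C(1/\sigma+1/L)^n+Cm/P\le C\delta$, by \eqref{eq:halo}.

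\item \emph{Other starts.} They exclude nothing unless $L\ge\sigma/(2\sqrt n)$. In that case at most $C(L/\sigma)^n$ of them matter. Each excludes a fraction at most $C(\sigma^{n/2}/L^n+1/P)$, so the total is at most $C\delta$.
\end{enumerate}
The sum of these bounds is below $1$, so a parking point exists.

\medskip\emph{Step 5: the cost of not flying.}
A slow robot that is not parked has error $0$. A grounded robot that is not parked has $\|\varphi_a-\rho_a\|_*^2=e_a$. A parked robot has $\|\varphi_a-\rho_a\|_*^2\le nL_a^2+e_a$. The terms $e_a$ of grounded robots add up to at most $C\eta^2E(\rho)$, by Steps 2 and 3. It remains to sum $nL_a^2+\sigma$ over the parked robots.

Charge robot $a$ to a threatening group with $H_G=L_a$. If $G$ is charged at all, then $\sigma\le|x_a-x_G|\le CD_G$, so $u=H_G+\sigma$ is at most $CD_G$. The robots charged to $G$ start within $8nu$ of its track. This region is covered by $CD_G/u$ balls of radius $Cu$, each containing at most $C(u/\sigma)^n$ starts. Since $u/\sigma\le2H_G$, at most $CD_GH_G^{n-1}/\sigma$ robots are charged to $G$. Each costs at most $C\sigma H_G^2$. By \eqref{eq:halo} the total charge to $G$ is at most $C\delta\,\omega_G$. Summing over $G$ proves the error bound.

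\medskip
Each search runs over $P^n$ grid points. Each test of a clash, a threat or a parking point decides the sign of rational univariate polynomials on intervals, which takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}]
Let $\tau\le1/4$ be a power of two and put $\eta=\tau^k$. For (i), take $\rho=X+h(t)(Y-X)$ and $N=1$. For (ii), take $N=1/\tau$. Let $\tilde\rho$ be the interpolant of $\rho$ from Lemma~\ref{lem:rest}(c). Suppose that $\sigma\ge4M^{C_0}$. Round $\sigma$ down to a power of four and apply Proposition~\ref{prop:convoy} to $\tilde\rho$. The resulting $\varphi$ satisfies
\[
E(\varphi)\le(1+C\eta)^2E(\rho),\qquad
\|\varphi(0)-X\|_2^2+\|\varphi(1)-Y\|_2^2\le C\eta^2E(\rho).
\]
These four configurations are $2$-separated. Theorem~\ref{thm:const} with separation $2$ gives plans from $X$ to $\varphi(0)$ and from $\varphi(1)$ to $Y$, each of cost at most $C\eta^2E(\rho)$.

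Let $\gamma$ run the first of these plans on $[0,\tau]$, then $\varphi$ on $[\tau,1-\tau]$, and then the second plan. The three parts meet at rest, so $\gamma$ is a plan. Its cost satisfies
\begin{equation}
\label{eq:final}
E(\gamma)\le\Big(\frac{(1+C\eta)^2}{(1-2\tau)^{2k-1}}+\frac{C\eta^2}{\tau^{2k-1}}\Big)E(\rho)\le(1+C\tau)E(\rho).
\end{equation}

(i) Here $E(\rho)=E_0$ and $M=(3\tau^{-k})^{n(k+1)}$. Once $\sigma$ exceeds a constant, the smallest admissible $\tau$ is at most $C\sigma^{-c}$, and \eqref{eq:final} gives the claim. For smaller $\sigma\ge2$, use Theorem~\ref{thm:const} and enlarge $C$.

(ii) Let $\psi(t)$ be $(t-\tau)/(1-2\tau)$ clipped to $[0,1]$, so that $|\psi(t)-t|\le\tau$. Write
\[
\gamma-\rho=(\gamma-\varphi\circ\psi)+(\varphi-\tilde\rho)\circ\psi+(\tilde\rho-\rho)\circ\psi+(\rho\circ\psi-\rho).
\]
For each term, sum the squared maximum over the robots. The first sum is at most $C\eta^2E(\rho)$, by Lemma~\ref{lem:rest}(a) applied to the two short plans before rescaling. The second is at most $C\eta^2E(\rho)$ by Proposition~\ref{prop:convoy}. The third is at most $\tau E(\rho)$ by Lemma~\ref{lem:rest}(c). The fourth is at most $\tau E(\rho)$ by Cauchy--Schwarz, since $\|\rho_a'\|_{L^2}^2\le E(\rho_a)$. Hence
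\[
\sum_a\max_t|\gamma_a(t)-\rho_a(t)|^2\le C\tau E(\rho).
\]
Choose $\tau$ so that $C\tau\le\varepsilon$ here and in \eqref{eq:final}, and put $\sigma_0=4M^{C_0}$.
\end{proof}

\end{document}
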